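# THE LIMITS OF SCALE LEARNING: SMALL-STEP ADAM CAN REACH THE SHAPE OF A ZIPF TAIL BUT CANNOT KEEP IT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learnable multiplier can calibrate frozen Zipf logits with an error bound independent of the vocabulary size $n$. We ask what remains of this guarantee when the logits are also trained. We study a context-free softmax head with Zipf exponent $\nu>1$, trained by AdamW with fixed batch size, equal momenta $\beta$ and zero denominator offset. If predictions and multipliers change slowly relative to Adam's memory, a weighted time average of the expected excess loss is $\Omega((\log n)^{1/\nu})$ over every sufficiently long run. This holds for all deterministic learning-rate and weight-decay schedules and any rule for learning positive scalar or column multipliers. For $\beta$ above a threshold independent of $n$, and in the small-step limit, equilibria with a loss-optimal multiplier attain this order. In the same regime, a single final iterate can do much better. Starting from zero weights, an exponentially decaying multiplier, stopped at the right value, recovers every token probability within a constant factor. It recovers the ratios between rare-token probabilities with vanishing relative error. The construction uses Adam's wrong-way drift on rare tokens to compute their log-frequencies.

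## 1 INTRODUCTION

The output layer of a language model is usually trained together with a few scale parameters, such as the final normalization gains. With a fixed input feature absorbed into these gains, the layer predicts

$$q=\operatorname{softmax}(Ws),\qquad W\in\mathbb R^{n\times d},\quad s\in(0,\infty)^d. \tag{1}$$

The entries of $s$ are column multipliers, and $d=1$ gives a scalar multiplier.

Anonymous (2026) use the scalar case, with Zipf-distributed labels, to explain why multipliers help. Adam can lower the logit of a rare token that is already underpredicted, whereas a shared multiplier still receives a useful signal. For weights frozen at $\log p_i$, they prove that the multiplier's mean response vanishes within $O(\sqrt{(1-\beta)/B})$ of the optimal scale, uniformly in $n$. Here $B$ is the batch size. They point out that this result assumes the correct logit shape and does not cover joint training.

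We study whether Adam, helped by multipliers and weight decay (WD), can supply that shape. The target is $-\log q_i=\log(1/p_i)$. Like them, we use equal momenta and zero offset. At fixed $B$ and $\beta$ we find:

**F1.** No slowly varying multiplier can sustain the target. Averaged over a long run with small steps, $1-\log q_i$ is at least of order $\min\{1/p_i,\log n\}$. The excess loss is therefore $\Omega((\log n)^{1/\nu})$.

**F2.** Equilibria with a loss-optimal multiplier match this bound for every token and every positive WD.

**F3.** An exponentially decaying multiplier passes through the target. At a specified stopping time, $-\log q_i=\log(1/p_i)+O(1)$ for all tokens at once.

F2 and F3 concern the small-step limit and require $\beta\ge\beta_0(\nu,B)$.

**Our contribution.** Section 2 proves F1 for the stochastic AdamW recursion itself, with explicit constants and for any token distribution. Section 3 proves F2 and F3. Together they show that the vocabulary-uniform guarantee cannot extend to sustained small-step training, determine the order of the resulting loss, and show that scale control can still produce the missing shape at the last step.

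The closest other work is Kar (2026), who computes the biased RMSProp fixed point of one periodically arriving token, with the softmax normalizer held fixed. We treat random arrivals, momentum, the coupled softmax and time-varying scales. Appendix A discusses this and other related work.

## 2 WHAT MULTIPLIERS CANNOT SUSTAIN

### 2.1 Model and optimizer

Let $p_1\ge\dots\ge p_n>0$ be the token probabilities. Step $k$ draws $B$ independent tokens, with empirical frequencies $X_k$. We write $y_i=-\log q_i$, so the loss is $L(q)=\sum_ip_iy_i$. The excess loss is $L(q)-H(p)$, where $H$ is entropy. The *Zipf law* is $p_i\propto i^{-\nu}$ with $\nu>1$, and its entropy is bounded in $n$.

Put $\alpha=1-\beta\in(0,1)$ and $N=B/\alpha$, the number of tokens in Adam's memory. The negative gradient for entry $(i,l)$ is $g_{il,k}=s_{l,k}(X_{i,k}-q_{i,k})$. Bias-corrected AdamW (Kingma & Ba, 2015; Loshchilov & Hutter, 2019) acts entrywise as

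$$W_{k+1}=(1-\eta_k\lambda_k)W_k+\eta_kR_k,\qquad R_k=\frac{\sum_{j=0}^k\omega_{k,j}\,g_{k-j}}{\big(\sum_{j=0}^k\omega_{k,j}\,g_{k-j}^2\big)^{1/2}},\qquad \omega_{k,j}=\frac{\alpha\beta^j}{1-\beta^{k+1}}, \tag{2}$$

with $0/0=0$. The initialization and schedules are deterministic, with $\eta_k>0$ and $0\le\eta_k\lambda_k\le1$. The multiplier $s_k$ may be any function of $p$ and the earlier batches. In particular, it may be trained by Adam.

We call a run *$\delta$-slow* if, almost surely, for all $i,l,k$,

$$|y_{i,k+1}-y_{i,k}|\le\delta\alpha,\qquad |\log s_{l,k+1}-\log s_{l,k}|\le\delta\alpha. \tag{3}$$

For example, take constant positive WD and Adam-trained multipliers confined to a compact interval of $(0,\infty)$. Then (3) holds for all sufficiently small learning rates.

### 2.2 A lower bound for every slow multiplier

The schedules determine averaging weights $\rho_k$ through

$$T_0=\max_{i,l}|W_{il,0}|,\qquad T_{k+1}=(1-\eta_k\lambda_k)T_k+\eta_k,\qquad \rho_k=\eta_k/T_{k+1}.$$

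For constant $\eta$ and $\lambda>0$, we have $\rho_k\to\eta\lambda$, which gives an ordinary time average. In general, $\sum\eta_k=\infty$ implies $\sum\rho_k=\infty$, because $T_{k+1}\le T_0+\sum_{j\le k}\eta_j$.

**Theorem 2.1 (Sustained loss; App. B).** *Let $p$ be any distribution as above, with $n\ge2B$, and put $\mu=1-(1-p_{2B})^B$. Suppose the run is $(\sqrt\mu/100)$-slow and $\Sigma_K:=\sum_{k<K}\rho_k\ge40/\mu$. Then every token satisfies*

$$\frac1{\Sigma_K}\sum_{k<K}\rho_k\,\mathbb Ey_{i,k}\ \ge\ \frac{\mu}{272}\min\Big\{\frac1{Np_i},\ \log n\Big\}-1. \tag{4}$$

*For the Zipf law, consequently,*

$$\frac1{\Sigma_K}\sum_{k<K}\rho_k\,\mathbb EL(q_k)\ \ge\ \frac{\mu}{272N}\min\Big\{n,\ \Big\lfloor\Big(\frac{N\log n}{\zeta(\nu)}\Big)^{1/\nu}\Big\rfloor\Big\}-1. \tag{5}$$

For the Zipf law, $\mu$ is bounded below in terms of $\nu$ and $B$. At fixed $B$ and $\beta$, every such slow run with $\sum\eta_k=\infty$ therefore has $\limsup_k\mathbb EL(q_k)=\Omega((\log n)^{1/\nu})$, even if it starts at the optimum. A token with $p_i\approx1/\log n$ receives a geometric-mean probability of only $n^{-\Omega(1)}$. At fixed $B$, keeping the loss bounded requires memory $1/(1-\beta)=\Omega((\log n)^{1/(\nu-1)})$.

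**Why the scale cannot help.** Each weight is proportional to an average of updates in $[-1,1]$. A softmax over $n$ tokens must stretch this interval by order $\log n$ before it can favor the frequent ones. A token can thus have $y_i\ll\log n$ only if its average update nearly matches theirs.

However, one occurrence interrupts a token's downward drift for only about $y_i/\alpha$ steps. Keeping pace therefore requires $Np_iy_i\gtrsim1$. Each of the roughly $(N\log n)^{1/\nu}$ most frequent tokens then contributes at least order $1/N$ to the loss.

## 3 WHAT MULTIPLIERS CAN ACHIEVE

From now on $d=1$, we write $z$ for the weight vector, and $p$ is the Zipf law. Unless stated otherwise, the positive constants $c,C$, and those in $O(\cdot)$ and $\asymp$, depend only on $\nu,B,\beta$.

### 3.1 Mean dynamics

For scalars $p\in(0,1)$ and $q\in[0,1]$, let $X_j$ be independent copies of $\mathrm{Binomial}(B,p)/B$. The frozen mean response is

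$$b(p,q)=\mathbb E\,\frac{\sum_{j\ge0}\alpha\beta^j(X_j-q)}{\big(\sum_{j\ge0}\alpha\beta^j(X_j-q)^2\big)^{1/2}},\qquad u_i(y)=1+b(p_i,e^{-y}). \tag{6}$$

Thus $u_i\approx0$ means that token $i$ falls at full speed.

**Proposition 3.1 (Small-step limit; App. C).** *Fix $n$, $z_0$, a horizon $t_*$, and $C^1$ functions $s(t)>0$ and $\lambda(t)\ge0$. Run (2) with $\eta_k=\eta$, $s_k=s(\eta k)$ and $\lambda_k=\lambda(\eta k)$. As $\eta\to0$, we have $\max_{k\le t_*/\eta}\|z_k-z(\eta k)\|_\infty\to0$ in probability, where $z$ is the unique solution of*

$$\dot z_i=b\big(p_i,\operatorname{softmax}(sz)_i\big)-\lambda z_i,\qquad z(0)=z_0. \tag{7}$$

*For constant $s$ and $\lambda>0$, (7) has a unique equilibrium, which attracts every solution.*

Our reference state is the prediction at which all weights have the same mean response.

**Lemma 3.2 (Balanced state; App. C).** *There is $\beta_0(\nu,B)<1$ with the following property. For each $\beta\in[\beta_0,1)$ and all large $n$, there are a unique $\theta_n\in(0,1)$ and probability vector $q_i^*=e^{-y_i^*}$ with $u_i(y_i^*)=\theta_n$ for all $i$. Moreover, $c\le\theta_n\le1-c$ and $y_i^*\le C/p_i$.*

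### 3.2 A loss-optimal multiplier attains the bound

For $\lambda>0$, call $(z,s)$ a *calibrated equilibrium* if $z$ is the equilibrium of (7) at multiplier $s>0$, and $s$ minimizes $s'\mapsto L(\operatorname{softmax}(s'z))$. These are the stationary states of joint training when the scale is learned without error.

**Theorem 3.3 (Tightness; App. D).** *Fix $\beta\in[\beta_0,1)$. For all large $n$ and every $\lambda>0$, a calibrated equilibrium exists. Every calibrated equilibrium satisfies*

$$y_i+1\asymp\min\{1/p_i,\ \log n\}\quad\text{for all }i,\qquad L(q)-H(p)\asymp(\log n)^{1/\nu},$$

*with constants independent of $\lambda$.*

By Proposition 3.1, small-step Adam started at such a state, with its multiplier held fixed, stays nearby over any fixed horizon. Hence (4) and (5) have the correct dependence on $i$ and $n$. A loss-optimal scalar compensates for any choice of positive WD. Additional column multipliers and slow schedules cannot improve the order of its sustained loss.

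### 3.3 An annealed multiplier recovers the tail

Theorem 2.1 constrains averages over time. The next result shows that it has no last-iterate counterpart.

**Theorem 3.4 (Recovery by annealing; App. E).** *Fix $\beta\in[\beta_0,1)$, let $n$ be large, and take any $S\ge p_n^{-2}$. Solve (7) from $z(0)=0$ with*

$$\lambda=0,\qquad s(t)=Se^{-t},$$

*and stop when $s=1/\theta_n$. There is a number $a_n$ with $|a_n|\le C$ such that the final prediction satisfies*

$$\Big|\log\frac{q_i}{p_i}-a_n\Big|\le Cp_i^{\,c}\qquad\text{for every }i\le n. \tag{8}$$

*In particular, $q_i\asymp p_i$ and $L(q)-H(p)\le C$. The same final prediction results from $s=1$ and $\lambda(t)=1/(S-t)$, stopped at $t=S-1/\theta_n$. For either schedule, at fixed $n$ and $S$, the last iterate of Adam satisfies (8) with probability tending to one as $\eta\to0$.*

For two rare tokens, (8) gives $q_i/q_j=(p_i/p_j)(1+O(\max\{p_i,p_j\}^c))$. Accuracy thus improves further into the tail, where a token almost never appears in Adam's memory. Apart from a large enough starting value, the schedule depends on the data only through the stopping point.

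**Why annealing produces logarithms.** The following picture guides the proof. While $s$ is large, a small gap in the weights makes $y_i$ as large as $y_i^*$, and token $i$ keeps pace with the frequent tokens. Once $s$ falls to order $1/p_i$, that gap no longer suffices. The token then falls behind at relative speed $\theta_n$, which is the same for all rare tokens.

Under exponential decay, the time remaining at that moment is $\log(1/p_i)$ plus a constant. The final gap is therefore $\theta_n\log(1/p_i)$ plus a constant, and the final multiplier cancels $\theta_n$.

## 4 CONCLUSION AND DISCUSSION

In the Zipf head with fixed, sufficiently long memory, the best excess loss that slow scale control can sustain is of order $(\log n)^{1/\nu}$. A loss-optimal multiplier attains this order at equilibrium. Annealing reaches bounded excess loss, but any slow continuation with $\sum\eta_k=\infty$ falls under Theorem 2.1 again. The multiplier that is best for the current weights can therefore be a poor choice for training them.

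These results concern a fixed feature, equal momenta and zero offset. The lower bound excludes vocabulary-row multipliers and rapidly oscillating scales. Theorem 3.3 describes equilibria and does not assert that an Adam-trained multiplier converges to one. In Theorem 3.4 we neither quantify the required step size nor claim that $C$ is small. Whether annealing helps a head with context-dependent features remains open.

## REFERENCES

Anonymous. Learnable multipliers: Freeing the scale of language model matrix layers. Submission to ICLR 2027, 2026.

A. Benhaim, F. Bach, and F. Kunstner. The cross-entropy gap: Scaling laws for sign descent and gradient descent. arXiv:2612.02334, 2026.

M. G. Crandall and L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proc. Amer. Math. Soc.*, 78, 1980.

S. Dereich and A. Jentzen. Convergence rates for the Adam optimizer. arXiv:2407.21078, 2024.

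S. Dereich, A. Jentzen, and S. Kassing. ODE approximation for the Adam algorithm: General and overparametrized setting. arXiv:2511.04622, 2025.

D. Ferbach, C. Paquette, G. Gidel, K. Everett, and E. Paquette. Logarithmic-time schedules for scaling language models with momentum. arXiv:2602.05298, 2026.

A. Hägele, A. Hernández-Cano, A. Kosson, and M. Jaggi. Improving neural network training by decoupling the magnitude and direction of weight vectors. arXiv:2606.25971, 2026.

S. Kar. Why adaptive optimizers underestimate rare tokens. arXiv:2609.37535, 2026.

D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. In *ICLR*, 2015.

F. Kunstner, R. Yadav, A. Milligan, M. Schmidt, and A. Bietti. Heavy-tailed class imbalance and why Adam outperforms gradient descent on language models. arXiv:2402.19449, 2024.

Z. Li and S. Arora. An exponential learning rate schedule for deep learning. In *ICLR*, 2020.

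I. Loshchilov and F. Hutter. Decoupled weight decay regularization. In *ICLR*, 2019.

S. J. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. In *ICLR*, 2018.

F. Stollenwerk and T. Stollenwerk. Better embeddings with Coupled Adam. In *ACL*, 2025.

M. Wang, S. Zhu, Y. Fang, B. Li, K. Shen, and S. Zhong. Negligible in size, significant in effect: On scale vectors in large language models. arXiv:2605.26895, 2026.

X. Wang and L. Aitchison. How to set AdamW's weight decay as you scale model and dataset size. arXiv:2405.13698, 2024.

S. Xie and Z. Li. Implicit bias of AdamW: $\ell_\infty$-norm constrained optimization. In *ICML*, 2024.

## A RELATED WORK

**Separately learned scales.** Wang et al. (2026) explain the benefit of gains through preconditioning. Hägele et al. (2026) explain it through the separation of magnitude and direction. Our model and question come from Anonymous (2026), as do the representation and monotonicity in Lemma C.1(a). Their Theorem I.5 uses a hit-free window to bound the response of rare tokens at one frozen state. We adapt that idea to moving parameters in (11) and sharpen it to a two-sided estimate in Lemma C.1(b).

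**Rare gradients.** Reddi et al. (2018) showed that infrequent large gradients can reverse Adam's drift. Stollenwerk & Stollenwerk (2025) traced the common shift of output embeddings to the second moment. Kar (2026) proves rare-token underestimation for periodic arrivals and observes it experimentally for random arrivals and for AdamW. The remedies discussed there change the optimizer, its memory, its offset or the batch size. Theorem 3.4 holds all of these fixed as $n$ grows. Kunstner et al. (2024) and Benhaim et al. (2026) study a complementary effect, the speed advantage of sign-like updates under class imbalance.

**Weight decay and mean dynamics.** We use the view of AdamW weights as averages of updates (Wang & Aitchison, 2024) and the associated $\ell_\infty$ constraint (Xie & Li, 2024). Exchanging WD for a rescaling goes back at least to Li & Arora (2020). Ferbach et al. (2026) study WD inversely proportional to elapsed time, whereas our schedule uses the time remaining. The response (6) is an instance of the Adam vector field (Dereich & Jentzen, 2024; Dereich et al., 2025). Proposition 3.1 is a standard averaging argument, included to cover zero offset. Our comparisons use the classical link between order preservation and sup-norm nonexpansiveness (Crandall & Tartar, 1980).

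## B PROOF OF THEOREM 2.1

**Lemma B.1 (Bounds on the Adam ratio).** *For probability weights $\omega_j$, put $\|v\|^2=\sum\omega_jv_j^2$ and $R=\sum\omega_jv_j/\|v\|$. Then*

$$\tfrac12\sum_j\omega_j\mathbf 1\{v_j\ge0\}\ \le\ 1+R\ \le\ 2\min\{1,\|v+\mathbf 1\|^2\}.$$

*Proof.* Let $P=\sum\omega_j\mathbf 1\{v_j\ge0\}$. Cauchy–Schwarz on the negative entries gives $R\ge-\sqrt{1-P}\ge-1+P/2$.

If $\|v+\mathbf 1\|\ge1$, the upper bound follows from $R\le1$. Otherwise the angle $\phi$ between $v$ and the unit vector $-\mathbf 1$ is acute, with $\sin\phi\le\|v+\mathbf 1\|$. Then $1+R=1-\cos\phi\le\sin^2\phi$. □

**Normalized weights.** Put $U_k=1+W_k/T_k$ entrywise, with $U_0=1$ if $T_0=0$. By (2),

$$U_{k+1}=(1-\rho_k)U_k+\rho_k(1+R_k),$$

so all entries stay in $[0,2]$. Define $w_{i,k}=\sum_ls_{l,k}U_{il,k}/\sum_ls_{l,k}$. Then $q_k=\operatorname{softmax}(\gamma w_k)$, where $\gamma=T_k\sum_ls_{l,k}\ge0$.

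At a fixed step, $y_i=\Lambda-\gamma w_i$ with $\Lambda=\log\sum_je^{\gamma w_j}$. We have $\Lambda\ge\log n$ and $\Lambda\ge\gamma w_j$ for every $j$. If $w_j>w_i$, then $y_i\ge\Lambda(1-w_i/w_j)\ge\frac12(w_j-w_i)\log n$. Thus, whatever the multiplier,

$$w_{j,k}\le w_{i,k}+2y_{i,k}/\log n\qquad\text{for all }i,j,k. \tag{9}$$

**A lower response bound for frequent tokens.** Lemma B.1 gives, for every column $l$,

$$1+R_{il,k}\ge u^-_{i,k}:=\tfrac12\sum_j\omega_{k,j}\mathbf 1\{X_{i,k-j}\ge q_{i,k-j}\}.$$

At each step, at least $B$ of the first $2B$ tokens have $q_i\le1/B$. Given the past, each of these occurs in the batch with probability at least $\mu$, and then $X_i\ge q_i$. Hence

$$\frac1{2B}\sum_{i\le2B}\mathbb Eu^-_{i,k}\ge\mu/4. \tag{10}$$

**An upper response bound for each token.** Fix $i,l,k$, suppress $i,l$, and set $\delta=\sqrt\mu/100$. Dividing all gradients by $s_kq_k$ leaves $R_k$ unchanged. The resulting entries are $v_j=r_j-e_j$, where

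$$e_j=\frac{s_{k-j}q_{k-j}}{s_kq_k},\qquad r_j=e_j\frac{X_{k-j}}{q_{k-j}},\qquad |\log e_j|\le2\delta\alpha j.$$

Lemma B.1 yields $1+R_k\le4\|e-\mathbf 1\|^2+4\min\{1,\|r\|^2\}$. The law $\omega_{k,\cdot}$ is stochastically smaller than the geometric law $\alpha\beta^j$, so

$$\|e-\mathbf 1\|^2\le\sum_{j\ge1}\alpha\beta^j(2\delta\alpha j)^2e^{4\delta\alpha j}\le4\delta^2\alpha^3\sum_{j\ge1}j^2e^{-\alpha j/2}\le144\delta^2.$$

The last step uses $j^2e^{-\alpha j/4}\le9/\alpha^2$ and $\sum_{j\ge1}e^{-\alpha j/4}\le4/\alpha$. Since $576\delta^2\le\mu/16$ and $\omega_{k,j}\le e^{-\alpha j}$, every column satisfies

$$1+R_{il,k}\le u^+_{i,k}:=\frac\mu{16}+4\sum_{j=0}^k\mathbf 1\{X_{i,k-j}>0\}\min\{1,e^{2y_{i,k-j}-\alpha j/2}\}.$$

The batch $X_{k-j}$ is independent of $y_{i,k-j}$ and contains token $i$ with probability at most $Bp_i$. We first use this independence, and then the bound $y_{i,k-j}\le y_{i,k}+\delta\alpha j$. For $y\ge0$,

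$$\sum_{j\ge0}\min\{1,e^{2y-\alpha j/4}\}\le1+\frac{8y+4}\alpha\le\frac{8(y+1)}\alpha.$$

It follows that

$$\mathbb Eu^+_{i,k}\le\mu/16+32Np_i(\mathbb Ey_{i,k}+1). \tag{11}$$

**Conclusion.** Define $w^\pm_{k+1}=(1-\rho_k)w^\pm_k+\rho_ku^\pm_k$, with $w_0^-=0$ and $w_0^+=2$. These sequences bound every column of $U_k$, so $w_k^-\le w_k\le w_k^+$. They also telescope:

$$\sum_{k<K}\rho_kw_k^\pm=\sum_{k<K}\rho_ku_k^\pm+w_0^\pm-w_K^\pm,\qquad w_K^-\le\tfrac12,\quad w_K^+\ge0.$$

Let $\bar y_i$ be the left side of (4). Average (9) over $j\le2B$ and over time, take expectations, and apply (10) and (11):

$$\frac\mu4-\frac1{2\Sigma_K}\le\frac\mu{16}+32Np_i(\bar y_i+1)+\frac2{\Sigma_K}+\frac{2\bar y_i}{\log n}.$$

Since $\Sigma_K\ge40/\mu$, this gives $\mu/8\le34\max\{Np_i,1/\log n\}(\bar y_i+1)$, which is (4). To obtain (5), multiply by $p_i$, sum over $i$, and count the tokens with $Np_i\log n\ge1$ using $p_i\ge i^{-\nu}/\zeta(\nu)$. □

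## C FROZEN RESPONSES AND MEAN DYNAMICS

### C.1 The response of one token

Put $h=\log(1/\beta)\ge\alpha$ and $\kappa=2B/h$.

**Lemma C.1 (Frozen response).**

*(a) The function $b$ is jointly continuous and strictly decreasing in $q$, with $|b|<1$ and $b(p,0)>0$. It is Hölder continuous in $q$, uniformly for $p$ in a compact subset of $(0,1)$.*

*(b) For all $y\ge0$, $\ |u_i(y)-(1-e^{-\kappa p_iy})|\le Cp_i$.*

*(c) For all $y\ge0$, $\ u_i(y)\le4Np_i(y+1)$.*

*(d) For each fixed $\theta'<1$, $u_i(y)\le\theta'$ implies $y\le C_{\theta'}/p_i$.*

*Proof.* (a) Let $A=\sum\alpha\beta^jX_j$ and $\Delta=\sum\alpha\beta^j(X_j-A)^2$. Both are positive almost surely, and the ratio in (6) is

$$R=\frac{A-q}{\sqrt{(A-q)^2+\Delta}},\qquad -\Delta^{-1/2}\le\partial_qR<0.$$

This proves the monotonicity and the stated inequalities. Coupling different values of $p$ through common uniform variables gives continuity by bounded convergence.

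Let $\pi<1$ bound the largest binomial atom. Except with probability $\pi^J$, the values $X_0,\dots,X_J$ are not all equal, and then $\Delta\ge\alpha\beta^J/(4B^2)$. Therefore

$$|b(p,q)-b(p,q')|\le C\beta^{-J/2}|q-q'|+2\pi^J.$$

Choosing $J=\lfloor h^{-1}\log(1/|q-q'|)\rfloor$ gives Hölder continuity.

(b) Write $p=p_i$ and $\tau=2y/h$, so that $q=\beta^{\tau/2}$. Now let $J=\min\{j:X_j>0\}$. Lemma B.1, applied to $v_j=X_j/q-1$, gives

$$1+R\le2\min\{1,\beta^{J-\tau}\}. \tag{12}$$

Suppose $J<\tau$. If $q\le1/(2B)$, the denominator of $R$ is at least $\sqrt\alpha\,\beta^{J/2}/(2B)$, while $|A-q|\le\beta^J+\beta^{\tau/2}$. Thus $|R|\le C(\beta^{J/2}+\beta^{(\tau-J)/2})$. This also holds if $q>1/(2B)$, because $\beta^{(\tau-J)/2}\ge q$ and $|R|\le1$. Using (12) when $J\ge\tau$, we obtain in all cases

$$\big|1+R-\mathbf 1\{J<\tau\}\big|\le C\big(\beta^{J/2}+\beta^{|J-\tau|/2}\big).$$

The right side has expectation $O(p)$, since $\mathbb P(J=j)\le Bp$ for each $j$. Finally, $\mathbb P(J\ge\tau)=(1-p)^{B\lceil\tau\rceil}=e^{-\kappa py}+O(p)$, uniformly in $y$.

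(c) Taking expectations in (12) gives $u_i(y)\le2Bp(1+\tau+1/h)\le4Np(y+1)$.

(d) For $p_i$ below a small constant, (b) gives $e^{-\kappa p_iy}\ge(1-\theta')/2$. The remaining $p_i$ lie in a compact subset of $(0,1)$. There (a) gives $u_i(y)>1$ once $y$ exceeds a constant. □

### C.2 Proof of Lemma 3.2

For $\theta\in[0,1]$, define $Q(p,\theta)=\max\{q\in[0,1]:1+b(p,q)\ge\theta\}$. By Lemma C.1(a), $Q$ is positive and jointly continuous. It is nonincreasing in $\theta$, and strictly decreasing where $Q<1$.

We choose $\beta_0$ so that the following holds, since Appendix D also needs it. There is $\theta_1\in[\frac12,1)$, independent of $n$, such that for large $n$ the numbers $Q_i=Q(p_i,\theta_1)$ satisfy

$$D-8F\ge c,\qquad\text{where } D=1-\sum_iQ_i,\quad F=\sum_i(Q_i-p_i)_+. \tag{13}$$

**Tokens with $p\le1/(2B)$.** Let $V=\sum\alpha\beta^j(X_j-q)^2$ and take $q=p$. Then $V\ge p^2$, and $V$ is nondecreasing in each $X_j\in\{0,1/B,\dots,1\}$. Conditional on the other batches, Chebyshev's association inequality gives $\mathbb E[(X_j-p)V^{-1/2}]\le0$. Summing over $j$ with weights $\alpha\beta^j$ yields $b(p,p)\le0$, so $Q(p,1)\le p$.

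**The other tokens.** We refine the argument of Lemma I.2 of Anonymous (2026). For $q\ge p$, put

$$v_0=p(1-p)/B,\qquad m_2=\mathbb EV\in[v_0,1],\qquad Y=V/m_2-1,\qquad \widetilde R=(A-q)/\sqrt{m_2}.$$

Independence and $|X_j-q|\le1$ give $\mathbb EY^2\le\alpha/v_0$ and $\operatorname{Var}\widetilde R\le\alpha$. Since $\widetilde R=R\sqrt{1+Y}$ and $|R|\le1$,

$$|R-\widetilde R|\le|R||Y|\le(|\widetilde R|+|Y|)|Y|.$$

Write $r=-\mathbb E\widetilde R\ge q-p$. If $\alpha\le v_0/4$, Cauchy–Schwarz gives

$$b(p,q)\le-r+(r+\sqrt\alpha)\sqrt{\alpha/v_0}+\alpha/v_0\le-r/2+2\alpha/v_0.$$

Hence $Q(p,1)\le p+4\alpha/v_0$.

**Summing over the vocabulary.** Let $p_i^\infty=i^{-\nu}/\zeta(\nu)$, and let $m$ count the indices with $p_i^\infty>\alpha^{1+1/\nu}$. Fewer than $2B$ of the $p_i^\infty$ exceed $1/(2B)$. For small $\alpha$, with constants depending only on $\nu$ and $B$, we therefore have

$$\frac12\sum_{i>m}p_i^\infty-9\sum_{i\le m}\big(Q(p_i^\infty,1)-p_i^\infty\big)_+\ \ge\ c\,\alpha^{1-1/\nu^2}-C\alpha\ >\ 0. \tag{14}$$

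For small $\alpha$, we also have $4Np(\log(2/p)+1)\le\frac12$ whenever $p\le2\alpha^{1+1/\nu}$. These requirements define $\beta_0$.

Fix $\beta\ge\beta_0$. For large $n$, Lemma C.1(c) gives $Q(p_i,\theta)\le p_i/2$ for all $i>m$ and $\theta\ge\frac12$. Thus

$$D-8F\ge\frac12\sum_{i>m}p_i-9\sum_{i\le m}(Q_i-p_i)_+.$$

As $(n,\theta_1)\to(\infty,1)$, the right side tends to the left side of (14). This proves (13).

Finally, $\sum_iQ(p_i,\theta)$ is below one at $\theta=\theta_1$. It exceeds one at $\theta=1+b(p_1,1)\ge c$, where its first term equals one. It therefore equals one at a unique $\theta_n\in[c,\theta_1]$. There every term is below one, so $q_i^*=Q(p_i,\theta_n)$ satisfies $u_i(y_i^*)=\theta_n$. Lemma C.1(d) bounds $y_i^*$. □

### C.3 Proof of Proposition 3.1

**Comparison.** Directly from the softmax formula,

$$i\in\arg\max_j(z_j-z_j')\quad\Longrightarrow\quad\operatorname{softmax}(sz)_i\ge\operatorname{softmax}(sz')_i. \tag{15}$$

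Since $b$ decreases in $q$, two solutions of (7) satisfy $\frac d{dt}\|z-z'\|_\infty\le-\lambda\|z-z'\|_\infty$ almost everywhere. This gives uniqueness, and Peano's theorem gives existence. For constant $s$ and $\lambda>0$, Brouwer's theorem gives an equilibrium in $[-1/\lambda,1/\lambda]^n$. The same inequality makes it unique and attracting.

**Averaging.** In this paragraph, constants may depend on all the fixed data. Since $|R_k|\le1$, the quantities $z_k$, $q_k$ and $\log s_k$ change by $O(\eta)$ per step.

Fix a coordinate $i$ and integers $J>J_0$. For $k\ge J$, let $\widehat R_k$ be the ratio in (6), truncated to $j<J$, with inputs $X_{i,k-j}-q_{i,k-J}$. After division of the true gradients by $s_k$, the numerators and squared denominators of $R_{i,k}$ and $\widehat R_k$ differ by $O(\eta J+\beta^{J/2})$.

Except with probability $\pi^{J_0}$, the last $J_0+1$ counts are not all equal. In that case, for small $\eta$, both denominators exceed a positive constant depending on $J_0$. Therefore

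$$\mathbb E|R_{i,k}-\widehat R_k|\le2\pi^{J_0}+C_{J_0}(\eta J+\beta^{J/2}).$$

Comparison with the untruncated ratio gives the same bound for $|\mathbb E[\widehat R_k\mid X_0,\dots,X_{k-J}]-b(p_i,q_{i,k-J})|$.

Along each residue class modulo $J$, the conditionally centered $\widehat R_k$ are bounded martingale differences. By Doob's inequality, their maximal partial sum, multiplied by $\eta$, tends to zero in probability. Letting $\eta\to0$, then $J\to\infty$, then $J_0\to\infty$, we obtain

$$\max_{k\le t_*/\eta}\Big|\eta\sum_{j<k}\big(R_{i,j}-b(p_i,q_{i,j})\big)\Big|\to0\quad\text{in probability}.$$

The interpolated paths are uniformly Lipschitz and solve the integral form of (7) up to a vanishing error. The Arzelà–Ascoli theorem and uniqueness complete the proof. □

## D PROOF OF THEOREM 3.3

At an equilibrium, put $w=1+\lambda z$, $\gamma=s/\lambda$ and $\Lambda=\log\sum_je^{\gamma w_j}$. Then

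$$w_i=u_i(y_i),\qquad y_i=\Lambda-\gamma w_i,\qquad \log n\le\Lambda\le\log n+2\gamma.$$

The solution depends only on $\gamma$, and it is continuous in $\gamma$ by uniqueness and compactness. The loss is convex in the multiplier. Calibration is therefore equivalent to the vanishing of

$$\Phi(\gamma)=\sum_i(p_i-q_i)w_i=\frac{H(q)-L(q)}\gamma.$$

**A lower bound at every equilibrium.** Some token has $y_j\ge y_j^*$, so $\Lambda/\gamma\ge w_j\ge\theta_n$. Hence $w_i\ge\theta_n-y_i/\gamma$ for every $i$. Also $w_i=(\Lambda/\gamma)(1-y_i/\Lambda)\ge\theta_n-y_i/\log n$. Lemma C.1(c) now gives

$$y_i+1\ge c\min\{1/p_i,\ \max(\gamma,\log n)\}. \tag{16}$$

**Large multipliers.** Choose $C_1>1$ large enough. For $\gamma\ge C_1\log n$, (16) then implies $y_i\ge2\log i-C$, and hence $H(q)\le C$. It also implies $L(q)\ge c(\log n)^{1/\nu}-1$. Thus $\Phi(\gamma)<0$ in this range for large $n$.

**Small multipliers.** Put $\theta_2=(1+\theta_1)/2$. We show that $\Phi(\gamma)>0$ whenever $\gamma\le C_1\log n$ and $\Lambda/\gamma\ge\theta_2$. This includes every $\gamma\le\log n$. All $o(1)$ terms below are uniform in $\gamma$.

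Write $\Phi=\sum_i(p_i-q_i)(w_i-\theta_1)$ and let $I=\{i:w_i<\theta_1\}$. Tokens outside $I$ have $q_i\le Q_i$. They contribute at least $-2F$ to $\Phi$, and they leave mass $q(I)\ge D$.

For $i\in I$, we have $y_i\ge\Lambda(1-\theta_1/\theta_2)\ge c\log n$, while $y_i\le C/p_i$ by Lemma C.1(d). Thus $q_i\le n^{-c}$ and $p_i\le C/\log n$. In particular, $p(I)=o(1)$.

Since $y_i\le\Lambda\le C\log n$, Lemma C.1(c) shows that $w_i>\frac14$ requires $p_i\ge c/\log n$. At most $C\log n$ tokens satisfy this, so those in $I$ carry $q$-mass $o(1)$. The rest of $I$ has $\theta_1-w_i\ge\frac14$. By (13),

$$\Phi\ge D/4-2F-o(1)>0.$$

**Conclusion.** By continuity, $\Phi$ has a zero. Every zero has $\gamma<C_1\log n$ and $w_i\le\Lambda/\gamma<\theta_2$. The first inequality gives $y_i\le C\log n$. The second gives $y_i\le C/p_i$, by Lemma C.1(d). Together with (16), this proves the tokenwise estimate. The loss estimate follows from $\sum_i\min\{1,p_i\log n\}\asymp(\log n)^{1/\nu}$ and $H(p)=O(1)$. □

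## E PROOF OF THEOREM 3.4

Write $\theta=\theta_n$. We measure how far each weight lags behind the balanced drift by $x_i=(\theta-1)t-z_i$. Then $x(0)=0$ and

$$\dot x_i=\theta-u_i(y_i),\qquad y_i=sx_i+\log Z,\qquad Z=\sum_je^{-sx_j}. \tag{17}$$

We first bound $Z$, which carries all the coupling between tokens. We then compare every rare token with one scalar trajectory.

### E.1 Controlling the normalizer

**Lemma E.1.** *There are constants $s_0\ge10/\theta$ and $\xi\in(0,\frac12]$, independent of $n$ and $S$, such that while $s\ge s_0$,*

$$-Cs^{-\xi}\le x_i\le\frac C{p_is},\qquad 0\le\log Z\le Cs^{1-\xi}.$$

*Proof.* **Upper barrier.** At an index maximizing $x_i-y_i^*/s$, (15) gives $y_i\ge y_i^*$, so $\dot x_i\le0$. Meanwhile $y_i^*/s$ increases with time. The maximum is initially negative and cannot increase. Hence $x_i\le y_i^*/s\le C/(p_is)$, and $Z\ge\sum_iq_i^*=1$.

**Lower barrier.** Call token $i$ *held* while $p_i\ge s^{-1/2}$, and *released* afterwards. All tokens start held, because $S\ge p_n^{-2}$. Since $p_1,q_1^*\ge c$, we may choose $s_0$ with $s_0^{-1/2}\le\min\{p_1,q_1^*/2\}$. Define

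$$\psi_i=\begin{cases}-\log(q_1^*-s^{-1/2}),&i=1,\\[2pt] y_i^*,&i>1\text{ held},\\[2pt] \dfrac{\theta s}2\log\Big(1+\dfrac1{s\sqrt{p_i}}\Big),&i\text{ released}.\end{cases}$$

The last expression increases with $s$ and is at most $p_i^{-1/2}$. A released token has $p_i<s_0^{-1/2}$. For a large enough constant $s_0\ge10/\theta$, every released token therefore satisfies

$$\psi_i\ge5\log\frac{\theta}{10\sqrt{p_i}}\ge2\log\frac1{p_i},\qquad u_i(\psi_i)\le8N\sqrt{p_i}\le\frac\theta2, \tag{18}$$

where the second bound uses Lemma C.1(c).

By the first bound, released tokens have $\sum e^{-\psi_i}\le\sum p_i^2\le s^{-1/2}$. The correction to token 1 offsets this mass, so $\sum_ie^{-\psi_i}\le1$ over the whole vocabulary. By the second bound, released tokens have $\psi_i<y_i^*$. Each release is therefore a downward jump of $\psi_i$.

Let $M(t)=\max_i(\psi_i/s-x_i)$. At a maximizing index, (15) gives $y_i\le\psi_i+\log\sum_je^{-\psi_j}\le\psi_i$. Between releases, almost everywhere,

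$$\dot M\le\max_i\Big[\frac d{dt}\frac{\psi_i}s+u_i(\psi_i)-\theta\Big].$$

We bound the bracket in three cases.

- For a released token, $\frac d{dt}(\psi_i/s)\le\theta/2$, so the bracket is nonpositive by (18).
- For a held token $i>1$, it equals $y_i^*/s\le C/(p_is)\le Cs^{-1/2}$.
- For token 1, the derivative is $O(1/s)$. Hölder continuity gives $u_1(\psi_1)-\theta\le Cs^{-\xi}$ for some $\xi\in(0,\frac12]$.

Releases cannot increase $M$, and $M(0)\le CS^{-1/2}$. Integrating along $s=Se^{-t}$ gives $M\le Cs^{-\xi}$. Thus $x_i\ge\psi_i/s-Cs^{-\xi}$, which proves both remaining bounds. □

### E.2 A common trajectory for rare tokens

Let $G(v)=1-e^{-\max(v,0)}$, which is nondecreasing and 1-Lipschitz. Consider

$$f'(\sigma)=\theta-G\big(e^{-\sigma}f(\sigma)\big). \tag{19}$$

The right side is nonincreasing in $f$, so the distance between two solutions cannot grow.

Put $v_\theta=-\log(1-\theta)\le C$. A solution started at zero stays in the region $0\le f\le v_\theta e^\sigma$, as the derivative on each boundary shows. As the starting time tends to $-\infty$, these solutions therefore converge to a solution $f$ on $\mathbb R$ in the same region.

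For $\sigma\ge0$, we have $0\le\theta-f'\le e^{-\sigma}(v_\theta+\sigma)$. Hence, for some $f_\infty=O(1)$,

$$f(\sigma)=\theta\sigma+f_\infty+O(e^{-\sigma/2}),\qquad\sigma\ge0. \tag{20}$$

Now fix a token with $p=p_i$ below a small constant. Set $\sigma=-\log(\kappa ps)$, so that $\dot\sigma=1$. While $s\ge s_0$, Lemmas C.1(b) and E.1 turn (17) into

$$\dot x_i=\theta-G(e^{-\sigma}x_i)+O(ps^{1-\xi}).$$

We start the comparison at $s_1=p^{-1-\xi}\in[s_0,S]$. At that moment both $x_i$ and $f(\sigma)$ are $O(p^\xi)$. Their distance can grow only through the error term, so at $s=s_0$ it is at most

$$Cp^\xi+C\int_{s_0}^{s_1}ps^{1-\xi}\,\frac{ds}s\ \le\ Cp^\xi+Cp\,s_1^{1-\xi}\ \le\ Cp^{\xi^2}.$$

By (20), at $s=s_0$,

$$x_i=\theta\log(1/p_i)+f_\infty-\theta\log(\kappa s_0)+O\big(p_i^{\xi^2}\big). \tag{21}$$

The remaining tokens have $p_i\ge c$, and $x_i=O(1)$ by Lemma E.1. After enlarging the constant, (21) holds for them too.

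### E.3 The final interval

The passage from $s=s_0$ to $s=1/\theta$ takes time $O(1)$, and $|\dot x_i|\le2$. Thus $x_i=\theta\log(1/p_i)+O(1)$ throughout. Since $\theta s\ge1$,

$$Z\le C\sum_ip_i^{\theta s}\le C,\qquad y_i\le C\big(1+\log(1/p_i)\big).$$

Lemma C.1(c) then gives $\dot x_i=\theta-O(\sqrt{p_i})$. Integrating from (21), we find at the stopping time

$$x_i/\theta=\log(1/p_i)+a+O\big(p_i^{\xi^2}\big),$$

with $a$ independent of $i$. Because $q_i\propto e^{-x_i/\theta}$, this proves (8) with exponent $c=\xi^2$. Both $p$ and $q$ sum to one, which forces $|a_n|\le C$.

For the WD schedule, put $\ell=sz$ and $t'=S-s$. Then

$$\frac{d\ell_i}{dt'}=b\big(p_i,\operatorname{softmax}(\ell)_i\big)-\frac{\ell_i}{S-t'},\qquad\ell(0)=0,$$

which is (7) with unit multiplier and the stated decay. Finally, Proposition 3.1 transfers (8), with $C$ doubled, to Adam under either schedule. □
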